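\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algor}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}

\title{Student's t Kalman Smoothers Are Tail Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Student's t Kalman smoothers maximize a posterior density that may have many modes. We prove that the highest mode is essentially as reliable as any estimate can be. If some estimator misses the state by more than $R$ with probability $p$, then the smoother misses it by more than $2R+1$ with probability at most $C_\eps p^{1-\eps}$. This holds for every $\eps\in(0,1)$, uniformly in $R$, in time, and in the length of the record. It covers observable nonlinear Lipschitz systems with Gaussian process noise, and observable linear systems with any mixture of Gaussian and scalar Student's t noise components. The factor $2$ is sharp.

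For time-invariant linear systems we determine the optimal error probability away from the ends of the record, up to constants in the exponent. It is polynomial, stretched exponential or Gaussian, according to the rank of a matrix pencil on the unit circle.

We also prove that giving up convexity is necessary. In spline models, every convex measurement penalty of polynomial growth roughly squares the largest error over the record. In a model with both jumps and outliers, every convex smoother has infinite mean squared error, while that of the Student's t smoother is bounded.

For a fixed model, a pruned dynamic program attains the guarantees in polynomial time, and in almost linear time when the process noise is Gaussian.
\end{abstract}

\section{Introduction}

The Kalman filter and smoother \cite{Kalman} reconstruct the state of a dynamic system from noisy measurements. For linear models with Gaussian noise the posterior is Gaussian, so the least squares trajectory minimizes the probability of an error larger than $R$ for every $R$ at once. Outliers in the measurements and jumps in the state call for other penalties. Convex choices such as $\ell_1$, Huber and Vapnik lead to tractable problems \cite{L1,PLQ,Farahmand}.

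Aravkin, Burke and Pillonetto \cite{ABP}, building on \cite{Fahrmeir,Lange}, argued that large outliers and jumps require heavy tails, and hence non-convex penalties. Their framework assigns a Gaussian or a Student's t penalty to any part of the process and measurement residuals. It contains the T-Robust smoother (Student's t measurement noise), the T-Trend smoother (Student's t process noise) and the Double T smoother (both). They gave a Gauss--Newton method that converges to stationary points, and they observed better estimates than those of convex smoothers. Other Student's t filters and smoothers have followed; see for example \cite{Roth}.

The statistical justification of the Gaussian case does not carry over. A Student's t posterior has modes corresponding to different ways of explaining the data by jumps and outliers, and its highest mode need not carry much of its mass. Three questions arise. How reliably can the state be recovered by any method? Does the Student's t smoother reach that limit? Could a convex smoother do as well?

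This paper answers these questions. Write $x_k$ for the state and $\hat x_k$ for its smoothed estimate. The main result is the inequality
\begin{equation}\label{intro}
\Pr\big(|\hat x_k-x_k|>2R+1\big)\le C_\eps\Big[\inf_{\tilde x}\Pr\big(|\tilde x-x_k|>R\big)\Big]^{1-\eps}.
\end{equation}
The infimum runs over all estimators, including those tuned to $R$ and to the true noise law. The constant does not depend on $R$, on $k$, or on the record length $N$. The case $k=N$ is filtering. We then compute the order of the optimal error probability for time-invariant linear systems. For the cubic spline model of \cite{ABP} it is $\exp(-\Theta(R^{1/2}\ln^{3/4}R))$. The $\ell_1$, Huber and Vapnik smoothers cannot achieve a bound better than $\exp(-O(R^{1/4}\ln R))$ in this model.

Comparing estimators by their error tails goes back to Jure\v{c}kov\'a \cite{Jureckova} and to He, Jure\v{c}kov\'a, Koenker and Portnoy \cite{He}, who treat location and regression models. In regression with a fixed design, Mizera and M\"uller \cite{Mizera} showed that Cauchy-type estimators attain the best breakdown point, while $\ell_1$ and Huber estimators need not. For dynamic systems, Schick and Mitter \cite{Schick} analyze filtering under infinitesimal contamination. Chen, Koehler, Moitra and Yau \cite{Chen} allow a constant fraction of adversarial measurements in a linear system with Gaussian process noise, and bound the time-averaged excess risk of a different estimator. The maximum a posteriori (MAP) path on a continuous state space is studied in \cite{Chigansky,Whiteley}, where its convergence as $N$ grows is proved under log-concavity.

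The closest predecessor of our argument is due to Kuljus and Lember \cite[Corollary 2.3]{Kuljus}. For a class of finite-state hidden Markov models they show that the posterior probability of the MAP state falls below $\delta$ with probability $O(\delta^s)$, for some $s>0$ and uniformly in $N$. Our result differs in three ways. First, the state space is unbounded and the noise is heavy tailed, so the width of a mode matters as well as its height. Second, we obtain the corresponding bound for \emph{every} $s$, and this is what yields \eqref{intro}. Third, we assume observability in place of mixing, so the dynamics may be unstable. We also use several classical ideas: error events and dynamic programming from convolutional decoding \cite{Forney}, submatrices of maximal volume \cite{Goreinov}, two-point lower bounds \cite{Ziv}, and monotonicity of submodular minimization \cite{Topkis}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:general} proves \eqref{intro} and shows what cannot be improved. Section~\ref{sec:special} computes the error probabilities in special cases. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:convex} proves the lower bounds for convex smoothers. We close with a discussion of the scope of the results.

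\section{Error Modeling and Assumptions}\label{sec:model}

For $k=1,\dots,N$ let
\begin{equation}\label{model}
x_k=g_k(x_{k-1})+S_kw_k,\qquad z_k=h_k(x_k)+v_k ,
\end{equation}
where $x_k\in\R^n$, $z_k\in\R^m$, and $x_0$ is known. The scale of the measurement noise is absorbed into $z_k$ and $h_k$, and a missing measurement is a zero component of $h_k$. We write $|\cdot|$ for the Euclidean norm.

The coordinates of $e_k=(w_k,v_k)$ are divided into blocks, which are the same for all $k$. Each block lies within $w_k$ or within $v_k$. A block of dimension $m_i$ is \emph{Gaussian} or \emph{Student's t}, with penalty
\[
\rho_i(u)=\tfrac12|u|^2\qquad\text{or}\qquad
\rho_i(u)=\frac{\nu_i+m_i}{2}\ln\Big(1+\frac{|u|^2}{\nu_i}\Big),\quad \nu_i>0 .
\]
Let $\rho:\R^{n+m}\to[0,\infty)$ be the sum of the block penalties. The penalty $\frac s2\ln(1+|u|^2/s)$ of \cite{ABP} has this form when $s>m_i$, with $\nu_i=s-m_i$ and a change of scale.

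A \emph{trajectory} is a sequence $y=(y_1,\dots,y_N)$ in $\R^n$. Every trajectory is extended by $y_0=x_0$ and a dummy value $y_{N+1}=0$. Define
\[
r_j(y)=\big(S_j^{-1}(y_j-g_j(y_{j-1})),\;z_j-h_j(y_j)\big),\qquad
K_{ab}(y)=\sum_{j=a+1}^{\min(b,N)}\rho(r_j(y))
\]
for $0\le a<b\le N+1$. Thus $r_j(x)=e_j$. The smoothing objective is $K=K_{0,N+1}$. We write $(a,b)$ for the set of integers strictly between $a$ and $b$. The sum $K_{ab}$ contains every term of $K$ that involves some $y_j$ with $j\in(a,b)$.

Throughout, we assume the following for some $\Lambda\ge2$ and some integer $\ell\ge1$.
\begin{itemize}
\item[(A1)] The maps $g_k$ and $h_k$ are $\Lambda$-Lipschitz, and $\|S_k\|,\|S_k^{-1}\|\le\Lambda$.
\item[(A2)] With $I_k=\{j\ge1:k-\ell<j\le k\}$, any two trajectories satisfy
\[
|y_k-y_k'|\le\Lambda\max_{j\in I_k}|r_j(y)-r_j(y')|,\qquad k=1,\dots,N.
\]
\item[(A3)] The $e_k$ are independent, with densities $p_k$ such that $\Lambda^{-1}e^{-\rho}\le p_k\le\Lambda e^{-\rho}$.
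\end{itemize}
Condition (A2) is uniform observability, and it does not involve the data. An observable time-invariant linear system satisfies it with $\ell=n$. Condition (A3) does not require the noise model to be exact. For example, a Student's t block may have the wrong scale, or may really be Gaussian noise contaminated by any positive fraction of outliers with $\nu_i$ degrees of freedom.

We do not require $K$ to be minimized exactly.

\begin{definition}\label{def:near}
Fix $\Gamma\ge0$. A trajectory $\hat x$, depending measurably on the data $z$, is a \emph{near-minimizer} if
\begin{equation}\label{near}
\sqrt{K_{ab}(\hat x)}\le\sqrt{K_{ab}(y)}+\Gamma\sqrt{b-a}
\end{equation}
for all $a<b$ and all $y$ that agree with $\hat x$ outside $(a,b)$.
\end{definition}

A global minimizer of $K$ is a near-minimizer, as is any $\hat x$ with $K(\hat x)\le\min K+\Gamma^2$. From now on $\hat x$ denotes an arbitrary near-minimizer. Positive constants $C,c$ may change from line to line. They may depend on the fixed parameters of the model and on $\Gamma$, but never on $N$, $k$, $R$ or the data.

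By (A3), there are $\theta\in(0,1)$ and $c_0\ge1$ such that
\begin{equation}\label{expmom}
\E\, e^{\theta\rho(e_j)}\le e^{\theta c_0-1}\qquad\text{for all }j .
\end{equation}
It suffices to take $(1-\theta)(\nu_i+m_i)>m_i$ for each Student's t block. We measure the size of the noise near time $k$ by
\[
T_k=\max_{0\le a<k<b\le N+1}\big(K_{ab}(x)-c_0(b-a)\big)_+ .
\]

\begin{lemma}\label{lem:basic}
For all vectors $u,u'$, trajectories $y,y'$, and $t\ge0$,
\begin{gather}
|u|\le Ce^{\rho(u)},\qquad \rho(u\pm u')\le4\rho(u)+4\rho(u'),\label{growth}\\
\Big|\sqrt{K_{ab}(y)}-\sqrt{K_{ab}(y')}\Big|\le C\Big(\sum_{j=a}^b|y_j-y_j'|^2\Big)^{1/2},\label{lip}\\
\Pr(T_k>t)\le e^{-\theta t}.\label{Ttail}
\end{gather}
\end{lemma}

\begin{proof}
Each $\rho_i$ is an increasing function of $|u|$ with $|u|\le Ce^{\rho_i(u)}$ and $\rho_i(2u)\le4\rho_i(u)$. This gives \eqref{growth}. Each $\sqrt{\rho_i}$ is Lipschitz, because $\ln(1+s^2)\ge s^2/(1+s^2)$ bounds the derivative of $\sqrt{\ln(1+s^2)}$ by one. Since $\sqrt{K_{ab}}$ is the Euclidean norm of a vector of such square roots, (A1) gives \eqref{lip}. Finally, \eqref{expmom} and Markov's inequality give
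$\Pr(T_k>t)\le e^{-\theta t}\sum_{a<k<b}e^{-(b-a)}\le e^{-\theta t}$.
\end{proof}

By rounding $y$ and using \eqref{lip}, we see that a minimizer of $K$ over the lattice $(\Z^n)^N$ is also a near-minimizer, with $\Gamma$ independent of $N$.

\section{Tail Optimality in the General Framework}\label{sec:general}

The main theorem applies to two classes of models.
\begin{itemize}
\item[(G)] All process blocks are Gaussian. The maps $g_k,h_k$ may be nonlinear, and the measurement blocks are arbitrary.
\item[(L)] All Student's t blocks are scalar, $g_k(x)=G_kx$ and $h_k(x)=H_kx$, and the triples $(S_k,G_k,H_k)$ belong to a fixed finite set. Any process or measurement component may be Student's t, each with its own degrees of freedom.
\end{itemize}
Class (L) includes time-invariant and periodic systems, as well as intermittent sensors. Its constants may depend on the finite set.

\begin{theorem}[Tail optimality]\label{thm:main}
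Let the model be of class {\rm(G)} or {\rm(L)}, and let $\eps\in(0,1)$. There is a constant $C_\eps$ such that the following hold for all $1\le k\le N$.
\begin{enumerate}
\item[\rm(i)] For every event $E$ determined by the data,
\[
\Pr(E)\le C_\eps\Pr\big(E\cap\{|\hat x_k-x_k|\le1\}\big)^{1-\eps}.
\]
\item[\rm(ii)] For every $1$-Lipschitz map $f$ from $\R^n$ to a Euclidean space, every estimator $\tilde f(z)$, and every $R\ge0$,
\[
\Pr\big(|f(\hat x_k)-f(x_k)|>2R+1\big)\le C_\eps\Pr\big(|\tilde f-f(x_k)|>R\big)^{1-\eps}.
\]
\end{enumerate}
\end{theorem}

Part (ii) contains \eqref{intro}, and it also applies to each coordinate of the state separately. If any estimator has error tail $O(R^{-\alpha})$, then the error of the smoother has bounded moments of every order below $\alpha$. Part (i) says that the posterior rarely puts little mass near $\hat x_k$. Indeed, let $\mu_k=\Pr(|\hat x_k-x_k|\le1\mid z)$ and take $E=\{\mu_k<\delta\}$. Then $\Pr(E)\le C_\eps(\delta\Pr(E))^{1-\eps}$, so
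\[
\Pr(\mu_k<\delta)\le C_s\,\delta^s\qquad\text{for every }s>0 .
\]

The proof has two ingredients. The first says that the smoother returns close to the true path in a time that is an arbitrarily small multiple of $T_k$. The second says that, on an interval, the total posterior mass is controlled by the height of the posterior peak. The loss in the second step is exponential in the length of the interval, and the first step makes this loss negligible.

\begin{lemma}[Return to the true path]\label{lem:return}
For each $\eta\in(0,1]$ there are $M\ge1$ and $C_\eta$ with the following property. Let $a$ be the last time before $k$, and $b$ the first time after $k$, at which $|\hat x_j-x_j|\le M$. Then, for every realization of the noise,
\[
b-a\le\eta T_k+C_\eta,\qquad K_{ab}(\hat x)+K_{ab}(x)\le C_\eta(1+T_k).
\]
\end{lemma}

\begin{proof}
The times $a$ and $b$ exist because $\hat x_j=x_j$ for $j=0$ and $j=N+1$. Put $L=b-a$. Apply \eqref{near} to the trajectory that equals $x$ on $(a,b)$ and $\hat x$ elsewhere. By \eqref{lip}, $\sqrt{K_{ab}(\hat x)}\le\sqrt{K_{ab}(x)}+CM+\Gamma\sqrt L$. Hence
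\begin{equation}\label{upper}
K_{ab}(\hat x)+K_{ab}(x)\le C_1(T_k+L+M^2),
\end{equation}
where $C_1$ does not depend on $M$.

The windows $I_j$ with $j\in\{a+\ell,a+2\ell,\dots\}$ and $j<b$ are disjoint subsets of $(a,b)$. At least $L/\ell-2$ of them have $j\ne k$, and for these $|\hat x_j-x_j|>M$. By (A2), each such window contains an $i$ with $|r_i(\hat x)-e_i|>M/\Lambda$. By \eqref{growth}, $\rho(r_i(\hat x))+\rho(e_i)\ge\ln(M/C_2)$, where $C_2$ does not depend on $M$. Choose $M\ge1$ with $\ln(M/C_2)\ge\ell C_1(1+1/\eta)$. Comparison with \eqref{upper} gives
\[
(1+1/\eta)(L-2\ell)\le T_k+L+M^2 .
\]
This proves the first claim. The second follows from \eqref{upper}.
\end{proof}

We next compare mass with peak height in a fixed dimension. This is the only place where the Student's t blocks need to be scalar.

\begin{lemma}\label{lem:fixed}
Let $A$ be an injective matrix with $p$ columns, and let $F(r)=\sum_i\rho_i(r_i)$ be a sum of scalar Gaussian or Student's t penalties. Let $\gamma\in(0,1/2)$ satisfy $\alpha_i:=(1-\gamma)(\nu_i+1)>1$ for each Student's t coordinate. Then
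\[
\int_{\R^p}e^{-(1-\gamma)F(u+Ay)}\,dy\le C_{A,\gamma}\,e^{-(1-2\gamma)\min_yF(u+Ay)}\qquad\text{for all }u .
\]
\end{lemma}

\begin{proof}
Suppose first that all coordinates are Student's t. Then $e^{-(1-\gamma)F(r)}$ is bounded above and below by constant multiples of $\phi(r)=\prod_i(1+|r_i|)^{-\alpha_i}$. We claim that
\begin{equation}\label{allt}
\int\phi(u+Ay)\,dy\le C\sup_y\phi(u+Ay),
\end{equation}
with $C$ independent of $u$.

Fix $y$, and put $r=u+Ay$ and $s_i=1+|r_i|$. Choose a set $J$ of $p$ rows that maximizes $|\det A_J|/\prod_{j\in J}s_j$. By Cramer's rule, every scaled row $A_i/s_i$ is a linear combination of the rows $A_j/s_j$, $j\in J$, with coefficients in $[-1,1]$. Let $r'=u+Ay'$ be the point with $r'_j=0$ for all $j\in J$. Then
\[
\frac{|r_i'-r_i|}{s_i}\le\sum_{j\in J}\frac{|r_j|}{s_j}\le p ,
\]
so $1+|r_i'|\le(p+1)s_i$ for every $i$. It follows that
\[
\phi(r)\le C\phi(r')\prod_{j\in J}(1+|r_j|)^{-\alpha_j}.
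\]
Bound $\phi(r')$ by the supremum in \eqref{allt}, and sum over all $J$ with $\det A_J\ne0$. The integral over $y$ of the product indexed by $J$ is $|\det A_J|^{-1}\prod_{j\in J}2/(\alpha_j-1)$. This proves \eqref{allt}.

In general, let $V$ be the kernel of the Gaussian rows of $A$, and let $F_G$ be the Gaussian part of $F$. The Student's t rows are injective on $V$, and $F_G(u+Ay)$ is constant on translates of $V$. By \eqref{allt}, for each $y\in V^\perp$ the integral over $y+V$ is at most
\[
C\sup_{y'\in y+V}e^{-(1-\gamma)F(u+Ay')}\le Ce^{-(1-2\gamma)\min F(u+A\,\cdot)}\,e^{-\gamma F_G(u+Ay)} .
\]
The Gaussian rows are injective on $V^\perp$, so the integral of the last factor over $V^\perp$ is bounded uniformly in $u$.
\end{proof}

The constant in Lemma~\ref{lem:fixed} involves the smallest nonzero minor of $A$ and a factor of size $p^{O(p)}$, so it is too large for long intervals. We reduce it to an exponential by cutting the interval at times where the cost is small.

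\begin{lemma}[Mass and peak height]\label{lem:mass}
Let the model be of class {\rm(G)} or {\rm(L)}, and let $\gamma\in(0,1)$. Fix the data and a nonempty interval $(a,b)$. Let $Y$ be the set of trajectories with prescribed values outside $(a,b)$, and put $K^*=\min_YK_{ab}$. Then
\[
\int_Ye^{-K_{ab}(y)}\,dy\le\exp\big(C_\gamma(b-a)-(1-\gamma)K^*\big),
\]
where $C_\gamma$ does not depend on the data, the interval or the prescribed values.
\end{lemma}

\begin{proof}
In class (G) the integrand is at most
\[
e^{-(1-\gamma)K^*}\prod_{j\in(a,b)}\exp\Big(-\frac\gamma2\big|S_j^{-1}(y_j-g_j(y_{j-1}))\big|^2\Big).
\]
Integrating over $y_{b-1},\dots,y_{a+1}$ in this order proves the claim.

In class (L) it suffices to prove the bound with $1-2\gamma$ in place of $1-\gamma$, for all small $\gamma$. For $j\in(a,b)$ define
\[
K^{(j)}(y)=\sum_{i\in I_j,\ i>a}\rho(r_i(y)),\qquad
\Psi_j(\xi)=\inf\{K^{(j)}(y):y\in Y,\ y_j=\xi\}.
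\]
The function $\Psi_j$ is nonnegative and upper semicontinuous. Residuals with index $i\le a$ are the same for all $y\in Y$. Hence, by (A2) and \eqref{growth}, the set $\{\Psi_j<s\}$ has diameter at most $Ce^s$ and volume at most $Ce^{ns}$. Summing over integer $s$ gives
\begin{equation}\label{cutint}
\int_{\R^n}e^{-(n+1)\Psi_j(\xi)}\,d\xi\le C .
\end{equation}

Fix an integer $\kappa\ge(n+1)\ell/\gamma$, and split $(a,b)$ into its residue classes $\mathcal C_1,\dots,\mathcal C_\kappa$ modulo $\kappa$. Since $\sum_jK^{(j)}\le\ell K_{ab}$, each $y\in Y$ has a class $\mathcal C_o$ with $(n+1)\sum_{j\in\mathcal C_o}\Psi_j(y_j)\le\gamma K_{ab}(y)$. Therefore
\begin{equation}\label{pigeon}
e^{-K_{ab}(y)}\le\sum_{o=1}^{\kappa}e^{-(1-\gamma)K_{ab}(y)}\prod_{j\in\mathcal C_o}e^{-(n+1)\Psi_j(y_j)} .
\end{equation}

Fix $o$ and the values $y_j$ for $j\in\mathcal C_o$. Then $K_{ab}=\sum K_{a'b'}$, where $a'<b'$ run over consecutive points of $\{a\}\cup\mathcal C_o\cup\{b\}$. The summands depend on disjoint sets of the remaining variables, and $b'-a'\le\kappa$. Each summand is either constant or of the form $F(u+A\,\cdot)$ in Lemma~\ref{lem:fixed}. Here $A$ is injective, because its process rows contain an invertible block triangular matrix. Moreover, $A$ belongs to a finite set that depends only on the model and on $\kappa$. The minima of the summands add up to at least $K^*$. So the integral of $e^{-(1-\gamma)K_{ab}}$ over the remaining variables is at most $C_\gamma^{\,b-a}e^{-(1-2\gamma)K^*}$. Now integrate \eqref{pigeon} over the $y_j$ with $j\in\mathcal C_o$, using \eqref{cutint}, and sum over $o$.
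\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $d=\hat x-x$ and $\gamma=\eps\theta/4$. Fix deterministic times $a<k<b$, and let $L=b-a$. Let $\mathcal F_{ab}$ be the $\sigma$-field generated by $z$ and by the $x_j$ with $j\notin(a,b)$. Let $Y$ consist of the trajectories equal to $x$ outside $(a,b)$, and put $K^*_{ab}=\min_YK_{ab}$. The quantities $\hat x$, $d_a$, $d_b$ and $K^*_{ab}$ are $\mathcal F_{ab}$-measurable. By (A3), the conditional density of $x$ on $Y$ is at least
\begin{equation}\label{cond}
\Lambda^{-2L}\,e^{-K_{ab}(y)}\Big/\int_Ye^{-K_{ab}} .
\end{equation}

Suppose that $|d_a|,|d_b|\le M$ for some $M\ge1$. Apply \eqref{near} to the trajectory that equals a minimizer over $Y$ on $(a,b)$ and equals $\hat x$ elsewhere. With \eqref{lip}, this gives
\[
\sqrt{K_{ab}(\hat x)}\le\sqrt{K_{ab}^*}+C(M+\sqrt L).
\]
By \eqref{lip} again, a bound of the same form holds for every $y\in Y$ with $|y_j-\hat x_j|\le1$ on $(a,b)$. These $y$ therefore satisfy
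\[
K_{ab}(y)\le(1+\gamma)K^*_{ab}+C\gamma^{-1}(M^2+L),
\]
and they form a set of volume at least $c^L$. From \eqref{cond} and Lemma~\ref{lem:mass} we obtain
\begin{equation}\label{local}
\Pr\big(|d_k|\le1\mid\mathcal F_{ab}\big)\ge\exp\big(-2\gamma K^*_{ab}-A_\gamma(L+M^2)\big)
\quad\text{on }\{|d_a|,|d_b|\le M\}.
\end{equation}
The constant $A_\gamma>0$ does not depend on $M$.

Now set $\eta=\gamma/(A_\gamma+2c_0)$, and take $M$ and $C_\eta$ from Lemma~\ref{lem:return}. For $t\ge0$ put $L_t=\eta t+C_\eta$ and
\[
E_{ab}=E\cap\{|d_a|\le M,\ |d_b|\le M,\ K^*_{ab}\le t+c_0L_t\}\in\mathcal F_{ab}.
\]
We have $K^*_{ab}\le K_{ab}(x)\le T_k+c_0(b-a)$. By Lemma~\ref{lem:return}, the event $E\cap\{T_k\le t\}$ is thus covered by the events $E_{ab}$ with $a<k<b$ and $b-a\le L_t$. There are at most $L_t^2$ of these. On each of them the right side of \eqref{local} is at least $c_\eps e^{-3\gamma t}$, by the choice of $\eta$.

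Write $\pi_0=\Pr(E\cap\{|d_k|\le1\})$. Integrating \eqref{local} over $E_{ab}$ gives $\Pr(E_{ab})\le C_\eps e^{3\gamma t}\pi_0$. Together with \eqref{Ttail}, this yields
\[
\Pr(E)\le e^{-\theta t}+C_\eps e^{4\gamma t}\pi_0 .
\]
Take $t=\theta^{-1}\ln(1/\pi_0)$, or let $t\to\infty$ if $\pi_0=0$. This proves (i).

For (ii), let $E=\{|f(\hat x_k)-\tilde f|>R+1\}$ and $E'=\{|\tilde f-f(x_k)|>R\}$. Then $E\cap\{|d_k|\le1\}\subset E'$, so (i) gives $\Pr(E)\le C_\eps\Pr(E')^{1-\eps}$. The event on the left side of (ii) is contained in $E\cup E'$.
\end{proof}

\begin{remark}[The factor $2$ is sharp]\label{rem:two}
Take $N=1$, $x_1=w_1$ and $z_1=\lambda|x_1|+v_1$, with $\lambda>0$ and scalar standard Gaussian noises. For $z_1>0$ the minimizers of $K$ are $\pm\lambda z_1/(1+\lambda^2)$. Consider the event that $z_1\in[\lambda s,\lambda s+1]$, that $|x_1|\in[s,s+1]$, and that $x_1$ and $\hat x_1$ have opposite signs. It has probability at least $ce^{-(s+1)^2/2}$, and on it the error is at least $(1+\lambda^2/(1+\lambda^2))s$. The estimator $0$ errs by more than $R$ with probability at most $2e^{-R^2/2}$. Since $\lambda$ may be large, (ii) fails for small $\eps$ if $2$ is replaced by any smaller constant.
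\end{remark}

\begin{remark}[Scalar process blocks are needed]\label{rem:block}
Take $N=1$, and let $x_1=w_1\in\R^4$ be one Student's t block with $\nu=1$. Measure its first coordinate $x^1$ with two independent standard Cauchy sensors. Then
\[
K(y)=\tfrac52\ln(1+|y|^2)+\sum_{i=1}^2\ln\big(1+(z^i-y^1)^2\big).
\]
With probability at least $c/R$ we have $x^1\in[4R,5R]$ and $|v^1|,|v^2|\le1$. In that case $K(0)\le4\ln R+C$, while $K(y)\ge5\ln R$ if $|y^1|\ge R$. For large $R$ the minimizer therefore misses $x^1$ by more than $3R$. The median of $0,z^1,z^2$ has error tail $O(R^{-2})$, so (ii) fails for $f(y)=y^1$. The same calculation applies to a scalar Cauchy innovation that is penalized with $\nu=4$. Hence (A3) cannot be dropped either.
\end{remark}

\section{Special Cases}\label{sec:special}

We now compute the error probability. Call the model \emph{time-invariant} if $S_k=S$, $g_k(x)=Gx$ and $h_k(x)=Hx$ for an observable pair $(G,H)$. In this section Student's t blocks may have any dimension. Let $P(\lambda)$ consist of those rows of
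\[
\begin{bmatrix}S^{-1}(I-\lambda G)\\-H\end{bmatrix}
\]
that belong to Gaussian blocks, and let $(\Bs d)_j=d_{j-1}$ be the backward shift. Adding a sequence $d$ to a trajectory changes its Gaussian residuals by $P(\Bs)d$. Exactly one of three cases occurs, and we assign a rate $\Phi$ to each.
\begin{itemize}
\item[(I)] $\operatorname{rank}P(\lambda)<n$ for all $\lambda\in\mathbb C$. Put $\Phi(R)=\ln R$.
\item[(II)] The rank is $n$ for some $\lambda$, but drops somewhere on the unit circle. Let $q\ge1$ be the largest order to which the smallest singular value $\sigma_{\min}(P(\lambda))$ vanishes on the circle. Put $\Phi(R)=R^{1/q}(\ln R)^{1-1/(2q)}$.
\item[(III)] The rank is $n$ on the whole unit circle. Put $\Phi(R)=R^2$.
\end{itemize}

\begin{theorem}[The three tail laws]\label{thm:three}
Let the model be time-invariant. For all sufficiently large $R$, and all $k,N$ with $\min(k,N-k)\ge C\Phi(R)$,
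\[
e^{-C\Phi(R)}\le\inf_{\tilde x}\Pr\big(|\tilde x-x_k|>R\big)\le\Pr\big(|\hat x_k-x_k|>R\big)\le e^{-c\Phi(R)} .
\]
\end{theorem}

For the smoothers of \cite{ABP} the cases are as follows.
\begin{itemize}
\item \emph{T-Robust.} Here $P(\lambda)=S^{-1}(I-\lambda G)$. Case (II) holds if $G$ has an eigenvalue of modulus one, and $q$ is the size of the largest Jordan block of such an eigenvalue. Otherwise (III) holds. The cubic spline model, with $G=\left[\begin{smallmatrix}1&0\\\Delta t&1\end{smallmatrix}\right]$ and $H=[\,0\ \ 1\,]$, has $q=2$.
\item \emph{T-Robust with trusted sensors.} Suppose that the sensors with rows $H^G$ are Gaussian. Then (III) holds exactly when $H^G$ annihilates no eigenvector of $G$ whose eigenvalue has modulus one.
\item \emph{T-Trend.} Here $P=-H$. Case (III) holds if $H$ is injective, and (I) holds otherwise.
\item \emph{Double T.} There are no Gaussian rows, so (I) holds.
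\end{itemize}

The upper bound follows from a deterministic error estimate, which also covers nonlinear models and the ends of the record.

\begin{proposition}\label{prop:det}
For every realization of the noise and every $t\ge2+T_k$, we have $|\hat x_k-x_k|\le\beta(t)$, where one may take
\begin{enumerate}
\item[\rm(a)] $\beta(t)=e^{Ct}$ in every model;
\item[\rm(b)] $\beta(t)=e^{C\sqrt t}$ in class {\rm(G)};
\item[\rm(c)] $\beta(t)=Ct^q(\ln t)^{1/2-q}$ in a time-invariant model of class {\rm(G)} with $\|G^j\|\le C(1+j)^{q-1}$ for all $j\ge0$, where $q\ge1$;
\item[\rm(d)] $\beta(t)=Ct^q(\ln t)^{1/2-q}$ in case {\rm(II)}, and $\beta(t)=C\sqrt t$ in case {\rm(III)}, provided that $N-k\ge Ct$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $a,b$ from Lemma~\ref{lem:return} with $\eta=1$. Let $y$ equal $\hat x$ on $(a,b)$ and $x$ elsewhere. Put $d=y-x$ and $\Delta_j=r_j(y)-r_j(x)$. Then
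\begin{equation}\label{excursion}
b-a\le Ct,\qquad\sum_j\rho(\Delta_j)\le Ct,\qquad\sum_j\ln(1+|d_j|)\le Ct .
\end{equation}
The first two bounds follow from Lemma~\ref{lem:return}, \eqref{lip} and \eqref{growth}. For the third, (A2) and \eqref{growth} give $\ln(1+|d_j|)\le C+\sum_{i\in I_j}\rho(\Delta_i)$, which we sum over $j\in(a,b)$. The third bound proves (a).

In class (G), the second bound gives $|d_j|\le\Lambda|d_{j-1}|+C_1\sqrt t$ with $C_1\ge1$. Since $\Lambda\ge2$, the numbers $u_j=|d_j|+C_1\sqrt t$ satisfy $u_j\le\Lambda u_{j-1}$. Let $D=|d_k|$; we may assume $D\ge4C_1^2t$. For $0\le i\le\ln D/(2\ln\Lambda)$ we get $u_{k-i}\ge\sqrt D$, and so $|d_{k-i}|\ge\sqrt D/2$. These indices do not reach $0$, because $d_0=0$. The third bound now gives $(\ln D)^2\le Ct$, which is (b).

For (c) and (d) we may assume $|d_k|>\sqrt t$. Let $d'$ equal $d$ on the maximal interval around $k$ on which $|d_j|>\sqrt t$, and let it vanish elsewhere. By \eqref{excursion}, this interval has length $L\le Ct/\ln t$. Passing from $d$ to $d'$ changes two of the $\Delta_j$ by $O(\sqrt t)$, and each of the others is unchanged or becomes zero. So the squared Gaussian residuals of $d'$ sum to at most $Ct$.

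In (c), write $d'_k=\sum_{j\le k}G^{k-j}(d'_j-Gd'_{j-1})$. The Cauchy--Schwarz inequality gives $|d_k|\le CL^{q-1/2}\sqrt t$, as required.

In (d) we have $b\le N$, so $\|P(\Bs)d'\|_{\ell^2(\Z)}^2\le Ct$. In case (III), Parseval's identity finishes the proof. In case (II), let $\omega(\lambda)=\sum_jd'_j\lambda^j$, and use normalized measure on the unit circle. Then $\max_j|d_j'|\le\|\omega\|_1$ and $\|\omega\|_\infty\le L\|\omega\|_1$. Let $U$ be the set of points within distance $c/L$ of the zeros of $\sigma_{\min}(P)$ on the circle. Choose $c$ so that $U$ has measure at most $1/(2L)$. Then $U$ contributes at most half of $\|\omega\|_1$, and so
\[
|d_k|\le2\int_{U^c}|\omega|\le2\,\|P\omega\|_2\Big(\int_{U^c}\sigma_{\min}(P)^{-2}\Big)^{1/2}\le C\sqrt t\,L^{q-1/2}.\qedhere
\]
\end{proof}

By (b) and \eqref{Ttail}, every smoother of class (G) has error tail at most $C\exp(-c\ln^2R)$. All moments of its error are bounded, even when the measurement noise has no mean.

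For the lower bounds we need sequences that are almost invisible to a given polynomial matrix.

\begin{lemma}\label{lem:test}
Let $\Pi(\lambda)$ be a real polynomial matrix that has full column rank for some $\lambda$. Suppose that $\sigma_{\min}(\Pi)$ vanishes to order $p\ge1$ at a point $\lambda_0$ of the unit circle. There is a vector $u_0$, with $\Pi(\lambda_0)u_0=0$ and $\re u_0\ne0$, such that the following holds. For each large integer $L$, some real sequence $d$ supported in $[-2L,2L]$ satisfies
\[
|d_j|\le C,\qquad|(\Pi(\Bs)d)_j|\le CL^{-p}\quad\text{for all }j,\qquad
d_j=\re(\lambda_0^{-j}u_0)\quad\text{for }|j|\le L/4 .
\]
\end{lemma}

\begin{proof}
We use the Smith normal form \cite{Kailath}. It gives $\Pi=U\Sigma V$, where $U,V$ are polynomial matrices with polynomial inverses, and $\Sigma$ is diagonal with each diagonal entry dividing the next. Near $\lambda_0$, the function $\sigma_{\min}(\Pi)$ is comparable to the modulus of the last diagonal entry. That entry therefore has a root of multiplicity $p$ at $\lambda_0$. Let $u(\lambda)$ be the last column of $V^{-1}$. Then $u_0=u(\lambda_0)\ne0$, and $(\lambda-\lambda_0)^p$ divides $\Pi u$. Multiply $u$ by a complex constant so that $\re u_0\neq0$.

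Take a smooth function $\chi$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Put $s_j=\lambda_0^{-j}\chi(j/L)$ and $d=\re(u(\Bs)s)$. Up to factors of modulus one, $(\Bs-\lambda_0)^ps$ is the $p$th difference of $\chi(j/L)$, which is $O(L^{-p})$. The other properties are immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For the upper bound, take $t=c_1\Phi(R)$ in part (a) or (d) of Proposition~\ref{prop:det}. If $c_1$ is small and $R$ is large, then $\beta(t)\le R$. So the error exceeds $R$ only if $T_k>t-2$, and \eqref{Ttail} applies.

For the lower bound, let $d$ be a deterministic sequence with $|d_k|=3R$, and put $\Delta_j=(S^{-1}(d_j-Gd_{j-1}),-Hd_j)$. The noises $e$ and $e+\Delta$ produce the same data, with states $x_k$ and $x_k+d_k$. Any estimator misses one of these states by more than $R$. Therefore
\[
2\Pr\big(|\tilde x-x_k|>R\big)\ge\prod_j\int\min\{p_j(u),p_j(u+\Delta_j)\}\,du
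\ge\exp\Big(-C\sum_{j:\,\Delta_j\ne0}\big(1+\rho(\Delta_j)\big)\Big).
\]
In the last step we restricted each integral with $\Delta_j\ne0$ to $|u|\le1$, and used (A3) and \eqref{growth}.

It remains to choose $d$ so that the sum is $O(\Phi(R))$. Each sequence below is shifted and scaled so that $|d_k|=3R$. It fits in the record by the assumption on $k$. In case (I), take the coefficients of a nonzero real polynomial vector $u$ with $Pu=0$. Boundedly many $\Delta_j$ are nonzero and their Gaussian parts vanish, so the sum is $O(\ln R)$. In case (III), take $d$ supported at $k$, for which the sum is $O(R^2)$. In case (II), use Lemma~\ref{lem:test} with $\Pi=P$ and $p=q$. The sum is $O(R^2L^{1-2q}+L\ln R)$, and we take $L=\lceil(R^2/\ln R)^{1/(2q)}\rceil$.
\end{proof}

\begin{remark}\label{rem:dof}
The upper bounds of this section use (A3) only through independence and \eqref{expmom}. They remain valid, with other constants, when the smoother uses incorrect degrees of freedom.
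\end{remark}

\section{Algorithm and Global Guarantees}\label{sec:alg}

A stationary point of $K$ need not be a near-minimizer, so a local method alone does not give these guarantees. A minimizer over the lattice does. We find one by the Viterbi recursion, keeping only the states near the current prediction.

\begin{algor}\label{alg}\emph{Pruned lattice smoother.}
The inputs are the data and a radius $D\ge\sqrt n$.
\begin{enumerate}
\item Set $X_0=\{x_0\}$, $\xi_0=x_0$ and $V_0(x_0)=0$.
\item For $k=1,\dots,N$, set $X_k=\{\xi\in\Z^n:|\xi-g_k(\xi_{k-1})|\le D\}$. For $\xi\in X_k$ compute
\[
V_k(\xi)=\min_{\xi'\in X_{k-1}}\Big\{V_{k-1}(\xi')+\rho\big(S_k^{-1}(\xi-g_k(\xi')),\,z_k-h_k(\xi)\big)\Big\},
\]
and let $\xi_k$ minimize $V_k$.
\item Return the minimizing path that ends at $\xi_N$.
\end{enumerate}
\end{algor}

The algorithm evaluates the penalty $O(ND^{2n})$ times.

\begin{theorem}\label{thm:alg}
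Let $\delta\in(0,1)$ and $t=2+\theta^{-1}\ln(N/\delta)$. Let $\beta$ be as in Proposition~\ref{prop:det}{\rm(a)}, {\rm(b)} or {\rm(c)}, with a sufficiently large constant, and take $D=(\Lambda+2)\beta(t)$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a global minimizer of $K$ over $(\Z^n)^N$. For a fixed model and $\delta=N^{-s}$ with fixed $s>0$, the number of evaluations is $N^{O(1)}$ under {\rm(a)}, $N^{1+o(1)}$ under {\rm(b)}, and $N(\ln N)^{O(1)}$ under {\rm(c)}.
\end{theorem}

\begin{proof}
By \eqref{Ttail}, we have $\max_kT_k\le t-2$ with probability at least $1-\delta$. Work on this event. Shortening the record does not increase any $T_k$. By Proposition~\ref{prop:det}, every lattice minimizer for every horizon $k\le N$ stays within $\beta(t)$ of the true path. Also $\rho(e_k)\le t+2c_0$, so $|S_kw_k|\le\beta(t)$ if the constant in $\beta$ is large.

We argue by induction on $k$. Suppose that $|\xi_j-x_j|\le\beta(t)$ for all $j<k$. By (A1), each $X_j$ with $1\le j\le k$ contains all lattice points within $\beta(t)$ of $x_j$. So $X_1\times\dots\times X_k$ contains a lattice minimizer for horizon $k$. The best retained path is then itself such a minimizer, and hence $|\xi_k-x_k|\le\beta(t)$. The case $k=N$ proves the first claim. The operation counts follow from $t=O(\ln N)$.
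\end{proof}

Thus the output satisfies the bounds of Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:three}, under their hypotheses, with $\delta$ added to the error probability. It may then be refined by the Gauss--Newton method of \cite{ABP}. By \eqref{lip}, a refinement that moves each state by a bounded amount is still a near-minimizer.

\section{Comparison with Convex Smoothers}\label{sec:convex}

\subsection{T-Robust smoother: the largest error over the record}

Consider a time-invariant model in which all process blocks are Gaussian and all measurement blocks are Student's t. Suppose that $G$ has spectral radius one, and let $q$ be the size of its largest Jordan block on the unit circle. Let $\check x$ be any measurable minimizer of
\begin{equation}\label{convex}
\sum_{j=1}^N\tfrac12(y_j-Gy_{j-1})^{\rm T}W(y_j-Gy_{j-1})+\psi(z_j-Hy_j).
\end{equation}
Here $W$ is a fixed positive definite matrix, and $\psi:\R^m\to\R$ is a fixed convex coercive function of at most polynomial growth. This includes the $\ell_2$, $\ell_1$-Laplace, Huber and Vapnik smoothers with any fixed tuning. Constants may now depend on $W$ and $\psi$.

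\begin{theorem}\label{thm:gap}
For large $R$, every interval of at least $CR^{1/(2q)}$ times in the record contains a $k$ with
\[
\Pr\big(|\check x_k-x_k|>R\big)\ge\exp\big(-CR^{1/(2q)}\ln R\big).
\]
Moreover, with probability tending to one as $N\to\infty$,
\[
\max_k|\hat x_k-x_k|\le C\,\frac{(\ln N)^q}{(\ln\ln N)^{q-1/2}},\qquad
\max_k|\check x_k-x_k|\ge c\Big(\frac{\ln N}{\ln\ln N}\Big)^{2q}.
\]
\end{theorem}

\begin{proof}
The bound for $\hat x$ follows from Proposition~\ref{prop:det}(c) and \eqref{Ttail}, with $t=C\ln N$.

Put $\Pi(\lambda)=(\lambda I-G^{\rm T})W(I-\lambda G)$. On the unit circle $\Pi(\lambda)=\lambda(I-\lambda G)^*W(I-\lambda G)$, so $\sigma_{\min}(\Pi)$ vanishes to order $2q$ at some $\lambda_0$. Take $d$ and $u_0$ from Lemma~\ref{lem:test}. Then $Gu_0=\lambda_0^{-1}u_0$. On the central range $|j|\le L/4$ the sequence $d$ therefore follows the noiseless dynamics. It also satisfies $|d_j|\ge c$ there. This is clear if $\lambda_0=\pm1$, and otherwise it holds because $u_0$ and $\bar u_0$ are linearly independent. Observability now gives
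\begin{equation}\label{visible}
\sum_j|Hd_j|\ge cL .
\end{equation}

Shift $d$ to the center of an interval $\mathcal I$ of $5L$ times in the record. For $j\in\mathcal I$ choose unit vectors $a_j$ with $Hd_j=|Hd_j|a_j$. Let $L=\lceil AR^{1/(2q)}\rceil$ and $\tau=R^A$, where $A$ is a large constant. Consider the event
\[
E_{\mathcal I}=\big\{|w_j|\le1/L\ \text{ and }\ |v_j-\tau a_j|\le1\ \text{ for all }j\in\mathcal I\big\}.
\]
By (A3), $\Pr(E_{\mathcal I})\ge\exp(-C_AR^{1/(2q)}\ln R)$. We claim that on $E_{\mathcal I}$ the error $\zeta=\check x-x$ exceeds $R$ somewhere in $\mathcal I$.

Suppose that it does not. By optimality in \eqref{convex}, there are subgradients $s_j\in\partial\psi(v_j-H\zeta_j)$ such that
\begin{equation}\label{balance}
\sum_j\langle s_j,Hd_j\rangle=\sum_j\big\langle W(Sw_j+\zeta_j-G\zeta_{j-1}),\,d_j-Gd_{j-1}\big\rangle .
\end{equation}
On the right, the terms with $w_j$ sum to $O(1)$. Summation by parts turns the remaining terms into $\sum_j\langle\zeta_j,(\Pi(\Bs)d)_{j+1}\rangle$. So the right side is at most $C+CRL^{1-2q}$.

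On the left, write $v_j-H\zeta_j=\tau a_j+o_j$ with $|o_j|\le CR$. A convex coercive function satisfies $\psi(u)\ge c|u|-C$. The subgradient inequality and polynomial growth therefore give
\[
\tau\langle s_j,a_j\rangle\ge\psi(\tau a_j+o_j)-\psi(o_j)\ge c\tau-CR^C ,
\]
with constants that do not depend on $A$. For large $A$ and $R$ we get $\langle s_j,a_j\rangle\ge c/2$. By \eqref{visible} and \eqref{balance}, $cL\le C+CA^{-2q}L$. This is false for large $A$ and $R$, which proves the claim.

The first assertion follows by a union bound over $\mathcal I$. For the last, take $R=c_1(\ln N/\ln\ln N)^{2q}$, with $c_1$ so small that $\Pr(E_{\mathcal I})\ge N^{-1/2}$. The record contains $N^{1-o(1)}$ disjoint intervals, and their events are independent. One of them occurs with probability tending to one.
\end{proof}

\subsection{Double T smoother: jumps in the presence of outliers}

With both kinds of heavy tails, the difference appears already in the mean squared error, and it persists when all convex penalties may be chosen freely. Consider
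\begin{equation}\label{level}
x_k=x_{k-1}+w_k,\qquad z_k^i=x_k+v_k^i\quad(i=1,2),
\end{equation}
with independent standard Cauchy noises, each forming its own block. A \emph{convex smoother} for this model minimizes
\[
Q(y,z)=\sum_{j=1}^N\varphi_j(y_j-y_{j-1})+\psi_j^1(z_j^1-y_j)+\psi_j^2(z_j^2-y_j).
\]
The penalties are arbitrary finite convex coercive functions, and they may depend on $j$ and $N$. In case of ties we take the coordinatewise largest minimizer, whose existence is shown below.

\begin{theorem}\label{thm:mse}
In the model \eqref{level}, the Student's t smoother satisfies
\[
\sup_N\ \max_{1<k<N}\E|\hat x_k-x_k|^s<\infty\qquad\text{for every }0<s<3 .
\]
Every convex smoother $\check x$ satisfies $\Pr(|\check x_k-x_k|>R)\ge cR^{-2}$ for all $R\ge1$ and $1<k<N$, where $c$ is an absolute constant. In particular, $\E|\check x_k-x_k|^2=\infty$.
\end{theorem}

\begin{proof}
The model is of class (L). By Theorem~\ref{thm:main}(ii), it suffices for the first claim to exhibit one estimator with error tail $O(R^{-3}\ln R)$. The four numbers $z_{k-1}^1,z_k^1,z_k^2,z_{k+1}^1$ differ from $x_k$ by
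\[
v_{k-1}^1-w_k,\qquad v_k^1,\qquad v_k^2,\qquad v_{k+1}^1+w_{k+1}.
\]
These errors are independent Cauchy variables of scale one or two. Estimate $x_k$ by a member of the closest pair among the four numbers.

Suppose that this estimate is wrong by more than $R$. Outside an event of probability $O(R^{-3})$, two of the errors lie in $[-R/4,R/4]$; call them $\epsilon_1,\epsilon_2$. The closest pair has gap at most $|\epsilon_1-\epsilon_2|\le R/2$, so it consists of the other two numbers. After relabeling, $|\epsilon_3|>R$ and $|\epsilon_4-\epsilon_3|\le|\epsilon_1-\epsilon_2|$. Given $\epsilon_1$ and $\epsilon_2$, this has probability at most $CR^{-3}|\epsilon_1-\epsilon_2|$. Integrating over $|\epsilon_1|,|\epsilon_2|\le R/4$ and summing over labelings gives $O(R^{-3}\ln R)$.

For the second claim, we first show that $\check x$ is nondecreasing in $z$, by the argument of \cite{Topkis}. A convex function of a difference of two variables is submodular. Hence, for $z\le z'$,
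\[
Q(y\wedge y',z)+Q(y\vee y',z')\le Q(y,z)+Q(y',z'),
\]
where $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. If $y$ is optimal for $z$ and $y'$ is optimal for $z'$, then $y\vee y'$ is optimal for $z'$. With $z=z'$, this shows that the compact set of minimizers has a largest element. With $z\le z'$, it shows that $\check x(z)\le\check x(z')$.

Fix all noises except $(w_k,w_{k+1},v_k^1,v_k^2)$, and consider two boxes for these four variables:
\[
E_{\rm out}=[0,1]^2\times[5R,6R]^2,\qquad
E_{\rm jump}=[4R,5R]\times[-6R,-5R]\times[-1,0]^2 .
\]
Each has probability at least $cR^{-2}$. Compare any point of $E_{\rm jump}$ with any point of $E_{\rm out}$. At the first point every measurement is no larger, so $\check x_k$ is no larger. But $x_k$ is larger by at least $4R-1>2R$. The error cannot be at most $R$ at both points. It therefore exceeds $R$ on the whole of one of the two boxes. Averaging over the other noises completes the proof.
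\end{proof}

\section{Discussion and Conclusions}

For models of class (G) or (L), minimizing the Student's t objective gives the smallest possible probability of a large error, up to a factor two in the size of the error and an arbitrarily small loss in the exponent. This applies in particular when jumps and outliers occur together. Whenever some method can tell them apart reliably, the smoother can do so as well. Theorems~\ref{thm:gap} and~\ref{thm:mse} show that convex smoothers lack this property.

The results bear on two design choices in \cite{ABP}. The first is the number of degrees of freedom. An incorrect value leaves the tail law of Theorem~\ref{thm:three} unchanged (Remark~\ref{rem:dof}), but it can cost a constant factor in the exponent (Remark~\ref{rem:block}). In case (I) that factor changes which moments of the error are finite. The second is whether to group the process components into one multivariate Student's t block. Remark~\ref{rem:block} shows that the resulting MAP estimate can reject jumps that the sensors agree on, even when the model is correct.

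The constants in our bounds depend on the model and have not been optimized. In particular, we make no claim of uniformity in the dimension or the sampling rate, and the cost of Algorithm~\ref{alg} is exponential in $n$. The global Lipschitz assumption excludes polynomial dynamics such as the Van der Pol model. It remains open whether the $\eps$ in Theorem~\ref{thm:main}(ii) can be removed, and whether a simpler initialization of the Gauss--Newton method achieves the same tails.

\end{document}
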